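# A Complete Scalar Law for Stable Algorithms in Gaussian Linear Models, with Application to Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The large-system description of sparse Bayesian learning by Xiao and Slock covers stationary branches with uniformly positive curvature. It leaves open what an algorithm produces when curvature degenerates, and which solutions of the scalar equations are produced at all. We answer both questions for independent Gaussian sensing in the proportional regime and for stable algorithms, a class containing all suitably normalized polynomials of degree $n^{o(1)}$. We determine exactly which joint empirical laws of signal, estimate, gradient, and residual such algorithms attain, in quadratic Wasserstein distance. They are the terminal laws of an explicit system of martingales. Each can be approximated by finitely many steps of approximate message passing, with the signal allowed as side information. No convexity, stationarity, curvature, or concentration assumption is made, and a success probability bounded away from zero suffices. For sparse Bayesian learning, this identifies the attainable stationary states. A solution of the closed Gaussian equations is attainable exactly when its replicon coefficient is at most one. When the noise variance is learned in an underdetermined model, no solution meets this condition.

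## I. Introduction

Sparse Bayesian learning (SBL) fits one prior variance per coefficient by maximizing the evidence [1], [2]. This problem is nonconvex, so the estimate depends on which stationary point an algorithm reaches.

Xiao and Slock [3] showed that, along a regular stationary branch, each residual correlation equals a Gaussian variable plus a multiple of the coefficient error. The multiple is the adaptive response of the residual. Their assumptions include a uniformly positive Hessian and few support changes along several continuation paths. They do not decide whether an algorithm selects such a branch, or whether a given solution of their equations occurs.

Related theory concerns either particular algorithms or restricted classes of them. State evolution describes approximate message passing (AMP) [4]. Combined with Gaussian comparison, it describes nonconvex minimizers under a replicon condition [5]. Incremental algorithms [6], [7] work beyond that condition, and Montanari and Zhou [8], [9] describe laws that they attain for Gaussian data. Matching lower bounds are known for Lipschitz algorithms in spin glasses [10], [11], and have been announced for perceptrons [12]. These bounds use branching ensembles and concentration of overlaps, which can fail for polynomials. Huang and Sellke [13] ask how to obtain strong low-degree lower bounds from such ensembles. Sellke [14] obtains the sharp bound for pure spherical models by another route. Low-degree optimality of AMP has also been proved for the estimation error in planted models [15], [16].

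Two obstacles arise here. Without curvature, the stationarity equations do not determine how the output responds to a perturbation, so the correction need not be proportional to the error. We therefore treat the response as a new vector with its own Gaussian field. In addition, a polynomial algorithm may jump between distant outputs. We construct a branching ensemble on an event of probability $\exp(-n^{o(1)})$ and show that the Gaussian laws survive on events that rare.

There are three main results. Theorem 1 characterizes all states attained by stable algorithms and shows that AMP attains the same states. Theorems 2 and 3 specialize this to SBL and decide which solutions of the closed equations of [3] are attained. Theorem 4 shows that none is attained when the noise variance is learned and $\delta\le1$. To our knowledge, the characterization in Theorem 1 is new.

Branching ensembles with gradually revealed disorder come from [10], [11]. The use of correlation inequalities to retain rare successes follows [13], and the incremental construction follows [6]–[8]. The integration by parts is in the spirit of [17], [18].

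Two restrictions should be kept in mind. The converse construction may use the deterministic signal as side information, although it uses only the data when the signal is zero. Also, we do not prove that expectation maximization, run to convergence, is stable.

*Notation:* Indices $i\le m$ and $j\le n$ label rows and columns, and $\mathbf a_j$ is column $j$ of $\mathbf A$. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius, and operator norms, and $\mathcal W_2$ for quadratic Wasserstein distance. Constants $c,C$ do not depend on $n$. A sequence of events is *cheap* if its probability is at least $\exp(-n^{o(1)})$.

## II. Problem Formulation and Stable Algorithms

### A. Gaussian Linear Model

Throughout,
$$
\mathbf y=\mathbf A\mathbf x+\mathbf v,\qquad A_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1/m),\qquad m/n\to\delta\in(0,\infty). \tag{1}
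$$
The noise $\mathbf v\sim\mathcal N(0,\sigma_0^2\mathbf I)$ is independent of $\mathbf A$, and $\sigma_0>0$. The signal is deterministic, its entries are uniformly bounded, and its empirical law converges to $P_X$.

### B. Algorithms and Their States

An algorithm is a measurable map from $\mathbf A$, $\mathbf v$, and an independent seed to a pair $(\mathbf z,\mathbf r)\in\mathbb R^n\times\mathbb R^m$. It may depend on $\mathbf x$. An estimate $\widehat{\mathbf x}$ with model noise variance $\tau>0$ corresponds to
$$
\mathbf z=\mathbf x-\widehat{\mathbf x},\qquad \mathbf r=(\mathbf y-\mathbf A\widehat{\mathbf x})/\tau. \tag{2}
$$

**Definition 1 (Stability).** An algorithm is *stable* if there is $\epsilon_n\to0$ with $1/\epsilon_n=n^{o(1)}$ such that replacing $\mathbf A$ by a copy with entrywise correlation $e^{-\epsilon_n}$ changes the output by $o_{\rm P}(\sqrt n)$. The noise and seed are held fixed.

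A polynomial of degree $D$ in $(\mathbf A,\mathbf y)$ with mean squared norm $O(n)$ changes in mean square by $O(nD\epsilon_n)$, by Hermite expansion. It is therefore stable when $D=n^{o(1)}$. The class also contains iterations of length $o(\log n)$ that alternate multiplication by $\mathbf A$ or $\mathbf A^{\mathsf T}$ with uniformly Lipschitz maps, if the initial point and the values of the maps at zero have norm $O(\sqrt n)$.

**Definition 2 (Attained state).** The *state* of an output is the pair of empirical laws of
$$
\big(x_j,z_j,(\mathbf A^{\mathsf T}\mathbf r)_j\big)_{j\le n}
\quad\text{and}\quad
\big(v_i,r_i,(\mathbf A\mathbf z)_i\big)_{i\le m}.
$$
An algorithm *attains* a pair of laws if, for every $\iota>0$, the probability that its state is within $\iota$ of that pair in $\mathcal W_2$ does not tend to zero.

We denote the limiting marks by $(X,Z,P)$ and $(N,R,Y)$. In the setting of (2), $\tau R=N+Y$, and we put $\widehat X=X-Z$ and $V=\mathbb ER^2$.

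### C. Response Vectors

A smooth vector function of $\mathbf g=\sqrt m\,\mathbf A$ is *tame* if, for each fixed $k\ge0$, its $k$th derivative has Frobenius norm at most $n^{1/2+o(1)}$ everywhere. Appendix B shows that stable outputs can be replaced by tame ones. Define their responses by
$$
o_j=\frac1m\sum_i\frac{\partial r_i}{\partial A_{ij}},\qquad
w_i=\frac1m\sum_j\frac{\partial z_j}{\partial A_{ij}}. \tag{3}
$$
By Cauchy–Schwarz, $\mathbf o$ and $\mathbf w$ are again tame. The corrected fields are
$$
\mathsf G(\mathbf r)=\mathbf A^{\mathsf T}\mathbf r-\mathbf o,\qquad
\mathsf H(\mathbf z)=\mathbf A\mathbf z-\mathbf w.
$$
Applying the same definitions to the responses gives $\mathsf G(\mathbf w)$ and $\mathsf H(\mathbf o)$.

## III. Response-Corrected Scalar Law

### A. Gaussian Fields

**Proposition 1.** *If $\mathbf r$ is tame and $\|\mathbf r\|=O(\sqrt n)$, the $\mathcal W_2$ distance between the empirical law of $(x_j,\mathsf G(\mathbf r)_j)$ and $P_X\otimes\mathcal N(0,\|\mathbf r\|^2/m)$ tends to zero in probability.*

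*Proof:* See Appendix A.

The law of [3] has this form with $o_j$ replaced by $h(x_j-\widehat x_j)$. In general, the response is a separate variable. We next describe all of its possible joint laws with the Gaussian field.

### B. Causal Scalar Models

**Definition 3.** A *causal model* consists of a continuous nondecreasing map $t$ from $[0,1]$ onto $[0,1]$ and two filtered probability spaces with the following properties.

1. The first carries $X\sim P_X$ and a martingale $\mathbf Z_s=(Z_s,O_s)$. The second carries $N\sim\mathcal N(0,\sigma_0^2)$ and a martingale $\mathbf R_s=(R_s,W_s)$. Both martingales are continuous in mean square, and $X,N$ are measurable at time zero.

2. The spaces carry, respectively, adapted centered Gaussian processes $\mathbf G_s=(G^R_s,G^W_s)$ and $\mathbf H_s=(H^Z_s,H^O_s)$. Their increments are independent of the past, and
$$
\operatorname{Cov}\mathbf G_s=t(s)\,\mathbb E\mathbf R_s\mathbf R_s^{\mathsf T},\qquad
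\operatorname{Cov}\mathbf H_s=\frac{t(s)}\delta\,\mathbb E\mathbf Z_s\mathbf Z_s^{\mathsf T}. \tag{4}
$$

3. Omitting the subscript at time one, for every $s$,
$$
\mathbb E[(Z-\delta G^W)\mathbf G_s]=0,\qquad
\mathbb E[(R-H^O)\mathbf H_s]=0. \tag{5}
$$

Its state consists of the laws of $(X,Z,P)$ and $(N,R,Y)$, where
$$
P=G^R+O,\qquad Y=H^Z+W. \tag{6}
$$

Here $t(s)$ represents the revealed fraction of the sensing matrix. Condition (5) identifies each response through the part of the opposite output that is linear in the Gaussian fields.

### C. Characterization of Attainable States

**Theorem 1 (Complete scalar law).** *Under (1), the following are equivalent for a pair of laws with finite second moments.*

*(a) Some stable algorithm attains it.*

*(b) It is the state of a causal model.*

*(c) For every $\iota>0$, an AMP iteration with finitely many steps and Lipschitz nonlinearities has state within $\iota$ of it with probability tending to one. The iteration may use $\mathbf x$, $\mathbf v$, and independent random variables as side information.*

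*Proof:* See Appendices B and C.

Thus increasing the degree to $n^{o(1)}$, or accepting a small constant success probability, produces no state beyond those approximated by AMP. The theorem also gives the exact algorithmic optimum of nonconvex penalized regression.

**Corollary 1.** *Let $\varrho\ge0$ be continuous with at most linear growth. Define, over all causal models,*
$$
F_*=\inf\Big\{\frac\delta{2\tau}\mathbb E(N+Y)^2+\mathbb E\varrho(X-Z)\Big\}.
$$
*Every stable estimate of norm $O_{\rm P}(\sqrt n)$ satisfies*
$$
\frac{\|\mathbf y-\mathbf A\widehat{\mathbf x}\|^2}{2\tau n}
+\frac1n\sum_j\varrho(\widehat x_j)\ge F_*-o_{\rm P}(1).
$$
*AMP, with the side information in Theorem 1, comes arbitrarily close to $F_*$.*

*Proof:* See Appendix B-D.

## IV. Attainable SBL Stationary States

### A. Scalar KKT Relations

For hyperparameters $\boldsymbol\gamma\ge0$, put
$$
\mathbf Q=(\tau\mathbf I+\mathbf A\operatorname{diag}(\boldsymbol\gamma)\mathbf A^{\mathsf T})^{-1},
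\qquad d_j=\mathbf a_j^{\mathsf T}\mathbf Q\mathbf a_j,
\qquad \eta_n=m^{-1}\operatorname{tr}\mathbf Q.
$$
SBL minimizes $-\log\det\mathbf Q+\mathbf y^{\mathsf T}\mathbf Q\mathbf y$. With $\mathbf r$ as in (2) and $p_j=\mathbf a_j^{\mathsf T}\mathbf r$, the posterior mean and the Karush–Kuhn–Tucker (KKT) conditions are described by
$$
\widehat x_j=\gamma_jp_j,\qquad p_j^2\le d_j,\qquad \gamma_j(d_j-p_j^2)=0. \tag{7}
$$
Interior stationarity in $\tau$ adds $\|\mathbf r\|^2/m=\eta_n$ [3].

Call a state *SBL-stationary* if $\tau R=N+Y$ and, for some $\eta>0$ and random $\Gamma\ge0$,
$$
\widehat X=\Gamma P,\qquad
P^2\le\frac\eta{1+\eta\Gamma},\qquad
1=\tau\eta+\frac1\delta\mathbb E\frac{\eta\Gamma}{1+\eta\Gamma}, \tag{8}
$$
with equality in the middle relation when $\Gamma>0$.

**Theorem 2 (Stationary states).**

*(a) Suppose that, on events of nonvanishing probability, a stable estimate is within $o(\sqrt n)$ of a solution of (7) with noise variance $\tau_n\to\tau>0$. Suppose also that the empirical laws of $\boldsymbol\gamma$ are tight and the state converges in $\mathcal W_2$ to a deterministic limit. That limit is causal and SBL-stationary. If $\tau_n$ is stationary too, then $V=\eta$.*

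*(b) Every causal SBL-stationary state is attained by a stable estimate that satisfies (7), for suitable $\boldsymbol\gamma$, up to $o_{\rm P}(1)$ at all but $o_{\rm P}(n)$ coordinates. Moreover, $\eta_n\to\eta$ in probability.*

*Proof:* See Appendix D.

The theorem includes degenerate minima and saddle points. We require tightness of $\boldsymbol\gamma$ because a uniform bound would also bound $p_j+h\widehat x_j$, excluding every nondegenerate Gaussian law.

### B. Attainable Gaussian Solutions

Let $G\sim\mathcal N(0,1)$ be independent of $X$. A *Gaussian solution* consists of $h>0$ and a square-integrable $\widehat X=f(X,G)$, nondecreasing in $G$, such that
$$
\begin{aligned}
\sigma^2&=\sigma_0^2+\delta^{-1}\mathbb E(\widehat X-X)^2,&
\tau h&=1-\frac{\mathbb E[G\widehat X]}{\delta\sigma},\\
V&=h^2\sigma^2,&
P+h\widehat X&=hX+\sqrt V\,G.
\end{aligned} \tag{9}
$$
Together with (8), these include the closed equations of [3] under the continuous-root condition of its Corollary 1. Define the replicon coefficient
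$$
\Lambda=\frac{\mathbb E(\partial_Gf)^2}{\delta\sigma^2},
$$
with $\Lambda=\infty$ if $f$ has no square-integrable weak derivative in $G$.

**Theorem 3 (Exact attainability criterion).** *If $\Lambda\le1$, a stable estimate attains the Gaussian solution. If $\Lambda>1$, no attainable state with $\tau R=N+Y$ has its law of $(X,\widehat X)$ together with its value of $V$.*

*Proof:* See Appendix D.

This is the de Almeida–Thouless condition [19]. Its strict form is a sufficient condition in [5]. Here necessity follows from causality, without any assumption of local optimality.

## V. Learned Noise Variance and Reconstruction Error

### A. Interior Noise Stationarity

**Theorem 4.** *Let $\delta\le1$. For every $P_X$, $\sigma_0$, and $\tau>0$, any Gaussian solution satisfying (8) and $V=\eta$ has $\Lambda>1$. Consequently, no stable algorithm attains it.*

*Proof:* See Appendix E.

Thus the closed Gaussian equations cannot describe a stable algorithm at an interior joint stationary point of an underdetermined model. Under the hypotheses of Theorem 2, any such limit must come from a more general causal model.

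### B. Reconstruction Error

The error identity in (9) has a counterpart in every causal model. Put
$$
M=N+H^Z,\qquad \sigma^2=\mathbb EM^2=\sigma_0^2+\mathbb EZ^2/\delta,\qquad
\bar h=\mathbb E[RM]/\sigma^2.
$$
By (5), the decomposition
$$
R-\bar hM=(R-H^O-\bar hN)+(H^O-\bar hH^Z)
$$
is orthogonal. Therefore
$$
V\ge\bar h^2\Big(\sigma_0^2+\frac{\mathbb EZ^2}\delta\Big)
+\frac1\delta\mathbb E(O-\bar hZ)^2. \tag{10}
$$
In particular, the error identity with coefficient $\bar h$ forces the response to be proportional to the error.

## VI. Conclusion

Under Gaussian sensing, stable algorithms, causal models, and limits of AMP with side information have the same states. For SBL, this replaces assumptions on stationary branches by a property of the algorithm. Open questions include extending the degree range to $o(n)$ and characterizing which causal states can be attained without knowledge of a nonzero signal.

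## Appendix A. Gaussian Fields on Rare Events

Let $(\mathbf A^\alpha)$ be a family of fixed size. Each member is a unit-norm linear combination of independent copies of $\mathbf A$, and $t_{\alpha\beta}$ denotes the entrywise correlation. Consider finitely many tame vectors $\mathbf r^a\in\mathbb R^m$ and $\mathbf z^b\in\mathbb R^n$, each a function of one matrix. Responses and fields are computed using that matrix. Write $t_{ab}$ for the corresponding correlation and $\mathsf G^a=\mathsf G(\mathbf r^a)$.

**Lemma 1.** *Suppose these vectors have norm $O(\sqrt n)$ on a cheap event. Along a subsequence, there are realizations in that event for which:*

1. *$C_{aa'}=\lim t_{aa'}\langle\mathbf r^a,\mathbf r^{a'}\rangle/m$ exists, and the empirical law of $(x_j,(\mathsf G^a_j)_a)$ converges in $\mathcal W_2$ to $P_X\otimes\mathcal N(0,\mathbf C)$;*
2. *$\langle\mathbf z^b,\mathsf G^a\rangle=t_{ab}\langle\mathbf w^b,\mathbf r^a\rangle+o(n)$.*

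*Simultaneously, the fields $\mathsf H(\mathbf z^b)$ have a centered Gaussian $\mathcal W_2$ limit with covariances $\lim t_{bb'}\langle\mathbf z^b,\mathbf z^{b'}\rangle/m$, and*
$$
\langle\mathbf r^a,\mathsf H(\mathbf z^b)\rangle
=t_{ab}\langle\mathbf o^a,\mathbf z^b\rangle+o(n).
$$

*Proof:* Write $\partial_{ij}=\partial/\partial g_{ij}$ and
$$
I_j(\mathbf f)=\sum_i(g_{ij}f_i-\partial_{ij}f_i),
$$
so that $\mathsf G(\mathbf r)_j=I_j(\mathbf r)/\sqrt m$. With $\nabla_j$ the gradient in column $j$, Gaussian integration by parts gives
$$
\mathbb E[I_j(\mathbf f)F]=\mathbb E\langle\mathbf f,\nabla_jF\rangle,\qquad
\mathbb EI_j(\mathbf f)^2\le\mathbb E\|\mathbf f\|^2+\mathbb E\|\nabla_j\mathbf f\|_{\rm F}^2. \tag{11}
$$
Also, $\partial_{ij}I_j(\mathbf f)=f_i+I_j(\partial_{ij}\mathbf f)$. In the joint Gaussian space, let $\partial^a_{ij}$ differentiate along the unit combination defining the matrix of $\mathbf r^a$. On a function of another matrix, it acts as the correlation times that function's own derivative.

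*Step 1: tilted expectations.* Let $\mathbb E_q$ denote expectation under a probability density $q^2$, relative to Gaussian measure, satisfying
$$
q\le\exp(n^{o(1)}),\qquad \|\nabla\log q\|\le n^{o(1)}.
$$
The matrix operator norms still have bounded moments of each fixed order. For a test vector $\mathbf u$ of norm at most $(1+\max_\alpha\|\mathbf A^\alpha\|_{\rm op})n^{1/2+o(1)}$, (11) yields
$$
\mathbb E_q\langle\mathbf u,\mathsf G^a\rangle
=\frac1{\sqrt m}\mathbb E_q\sum_{ij}r_i^a\partial^a_{ij}u_j+O(n^{1/2+o(1)}). \tag{12}
$$
The error bounds the term in which the derivative hits $q^2$. Taking $\mathbf u=\mathbf z^b$ shows that
$$
\Phi_1=n^{-1}\big(\langle\mathbf z^b,\mathsf G^a\rangle-t_{ab}\langle\mathbf w^b,\mathbf r^a\rangle\big)
$$
has tilted mean $o(1)$.

Next,
$$
\frac1{\sqrt m}\sum_ir_i^a\partial^a_{ij}\mathsf G_j^{a'}
=C^{(n)}_{aa'}+e_j,\qquad
e_j=\frac{t_{aa'}}m\sum_ir_i^aI_j(\partial_{ij}\mathbf r^{a'}),
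$$
where $C^{(n)}_{aa'}=t_{aa'}\langle\mathbf r^a,\mathbf r^{a'}\rangle/m$. Since $qI_j(\mathbf f)=I_j(q\mathbf f)+\langle\nabla_jq,\mathbf f\rangle$, the inequality in (11) holds under $\mathbb E_q$ with an additional factor $n^{o(1)}$. Cauchy–Schwarz and tameness then give $\mathbb E_q\sum_je_j^2\le n^{o(1)}$.

Let $\psi$ be a sine or cosine of a linear form, or one coordinate of $\mathsf G_j$. Applying (12) with $u_j=\psi(x_j,\mathsf G_j)$ shows that
$$
\Phi_2=\frac1n\sum_j\Big[\mathsf G_j^a\psi(x_j,\mathsf G_j)
-\sum_{a'}C^{(n)}_{aa'}\partial_{a'}\psi(x_j,\mathsf G_j)\Big]
$$
also has tilted mean $o(1)$.

*Step 2: rare events.* Let $\Phi$ be one of these statistics or its negative. Consider the convex set on which all matrix operator norms are at most a large constant. Its complement has probability $O(e^{-cn})$. On this set, $\Phi$ is bounded by $n^{o(1)}$ and is $n^{o(1)}$-Lipschitz in the standard Gaussian coordinates. Extend it to $\widetilde\Phi$ with the same bounds. Under every tilt above, $\mathbb E_q\widetilde\Phi=\mathbb E_q\Phi+o(1)=o(1)$.

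Suppose, along a subsequence, that $\Pr(\Phi>\iota)\ge e^{-b_n}$ with $b_n=n^{o(1)}$. Choose $q^2\propto e^{\lambda\widetilde\Phi}$ with $\lambda=2(b_n+1)/\iota$. This is an admissible tilt. Convexity gives
$$
\mathbb E_q\widetilde\Phi\ge\lambda^{-1}\log\mathbb Ee^{\lambda\widetilde\Phi}\ge\iota/2,
$$
a contradiction.

Hence a cheap event contains realizations along which any prescribed countable family of these statistics tends to zero. The coordinate tests give convergence of second moments. The trigonometric tests with rational frequencies give the differential equation for the Gaussian characteristic function, including independence from $X$. Exchanging rows and columns proves the remaining assertions. ∎

Proposition 1 follows by applying the lemma to any event of nonvanishing probability on which its conclusion fails.

## Appendix B. From Stable Algorithms to Causal Models

We smooth the algorithm, construct a tree of successful outputs, and read the martingales along a random path in that tree. Subsequences are taken without relabeling.

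### A. Smoothing

Assume Theorem 1(a), and fix $\iota\in(0,1)$. Project the outputs onto balls of radius $C\sqrt n$ large enough to leave successful outputs unchanged. Stability now holds in mean square.

Apply the Ornstein–Uhlenbeck semigroup at time $\epsilon_n$ to the dependence on $\mathbf g$. By Jensen's inequality, the output changes by $o(n)$ in mean square. Bessel's inequality for Hermite polynomials bounds its $k$th derivative by $C_k\epsilon_n^{-k/2}\sqrt n$ in Frobenius norm. The new outputs are therefore tame.

We can fix the noise and seed so that the state is within $2\iota$ of the target with probability bounded away from zero. By Lemma 1, the corrected fields, and hence the responses, have norm $O(\sqrt n)$ with probability tending to one. Thus
$$
\mathbf f=(\mathbf z,\mathbf o,\mathbf r,\mathbf w)/\sqrt m
$$
satisfies $\sup\|\nabla\mathbf f\|_{\rm F}\le n^{o(1)}$. There is a cheap event on which the state is within $2\iota$ of the target and $\|\mathbf f\|\le C_0$, where $C_0$ is independent of $\iota$.

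### B. Branching Without Concentration

**Lemma 2.** *Fix $\rho\in(0,1)$ and an integer $L\ge2$. Let $\mathbf f$ be a smooth function of a standard Gaussian vector with $\sup\|\nabla\mathbf f\|_{\rm F}^2\le D=n^{o(1)}$, and let $\mathcal E$ be cheap. There is $T\in(0,\rho]$ such that, for $L$ copies with pairwise correlation $e^{-2T}$, the following event is cheap:*

- *all copies belong to $\mathcal E$;*
- *their images under $\mathbf f$ have pairwise distances at most $2\rho$;*
- *unless $T=\rho$, all these distances exceed $\rho$.*

*Proof:* For two copies with correlation $e^{-T}$, put
$$
p(T)=\Pr\big(\mathbf g,\mathbf g'\in\mathcal E,\ \|\mathbf f(\mathbf g)-\mathbf f(\mathbf g')\|\le\rho\big).
$$
The semigroup property and Jensen's inequality give $\Pr(\mathbf g,\mathbf g'\in\mathcal E)\ge\Pr(\mathcal E)^2$.

Join the copies by a Gaussian rotation through an angle $O(\sqrt T)$. Given the current point, the velocity of $\mathbf f$ is centered Gaussian with covariance trace at most $D$. Jensen's inequality for its exponential square moment therefore gives
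$$
p(T)\ge\Pr(\mathcal E)^2-2e^{-c\rho^2/(DT)}.
$$
Choose $T_0=2^{-J}\rho$, with $J=o(\log n)$, so that $p(T_0)\ge\Pr(\mathcal E)^2/2$. Double $T$ until $T=\rho$ or
$$
p(2T)<p(T)^L/L^2. \tag{13}
$$
Before stopping, each doubling multiplies $2-\log p(T)$ by at most $L$. Since $L^J=n^{o(1)}$, the final value satisfies $p(T)\ge\exp(-n^{o(1)})$.

Draw a center and $L$ conditionally independent copies, each having correlation $e^{-T}$ with it. By Jensen's inequality, with probability at least $p(T)^L$, all belong to $\mathcal E$ and all images are within $\rho$ of the center's image. Under (13), the probability that some two copies belong to $\mathcal E$ and have images within $\rho$ is at most $p(T)^L/2$. Subtracting proves the lemma. ∎

Group the vectors as $(\mathbf z,\mathbf o)$ and $(\mathbf r,\mathbf w)$. All Gram matrices below are the $2\times2$ inner-product matrices of these pairs, divided by $m$. Take $L$ even and of order $1/\iota$, and repeat the following operation.

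1. Restrict the current event so that the Gram matrices of $\mathbf f$ lie in one cell of a grid of mesh $\iota$.
2. Apply Lemma 2 with sufficiently many copies. By Ramsey's theorem, $L$ of them have all their cross Gram matrices, for increasing pairs of indices, in one cell.
3. Fix that cell and take these to be the first $L$ copies. By symmetry and pigeonholing, the resulting event is cheap.
4. Replace $\mathbf f$ by the average of its $L$ copies and the event by this new event.

The gradient bound is preserved. At a stage with $T<\rho$, the upper bound on $\|\mathbf f\|^2$ decreases by at least $\rho^2/4$. Stop when the product of the correlations $e^{-2T}$ is at most $\rho$. The number of stages satisfies
$$
K\le4C_0^2/\rho^2+\log(1/\rho)/(2\rho)+1,
$$
independently of $n$ and $\iota$.

We obtain an $L$-ary tree whose node vectors are averages of their children and whose leaves all succeed. Nodes at depth $k$ have Gram matrices within $O(\iota)$ of fixed matrices $\boldsymbol\Sigma_k^Z,\boldsymbol\Sigma_k^R$.

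The cross Gram matrices of distinct children are within $O(\sqrt\iota)$ of those of their parent. Averaging proves this for the symmetric parts. For the antisymmetric parts, note that the averages of the first and last $L/2$ children are $O(\sqrt\iota)$ apart, so their cross Gram matrices are symmetric to that accuracy.

Let $\theta_l$ be the correlation used between siblings at depth $l$, and put $t_k=\prod_{l>k}\theta_l$. Then
$$
\begin{gathered}
t_0\le\rho,\qquad t_K=1,\qquad t_{k+1}-t_k\le2\rho,\\
\operatorname{tr}(\boldsymbol\Sigma_{k+1}^Z-\boldsymbol\Sigma_k^Z)
+\operatorname{tr}(\boldsymbol\Sigma_{k+1}^R-\boldsymbol\Sigma_k^R)
\le2\rho^2+O(\sqrt\iota).
\end{gathered} \tag{14}
$$
Each stage copies the whole preceding Gaussian vector. The matrices at leaves $\alpha,\beta\in\{1,\dots,L\}^K$ therefore have correlation
$$
t_{\alpha\beta}=\prod_{l:\alpha_l\ne\beta_l}\theta_l. \tag{15}
$$

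### C. Extraction of the Martingales

Apply Lemma 1 to the four vectors at every leaf, on the cheap tree event. Average the fields $(\mathsf G(\mathbf r),\mathsf G(\mathbf w))$ over the descendants of each node.

Two uniformly chosen descendants have different labels at all lower levels except with probability at most $K/L$. By (15), the limiting Gaussian fields at the children of a depth-$k$ node have
$$
\text{variance }t_{k+1}\boldsymbol\Sigma_{k+1}^R,
\qquad\text{cross covariance }t_k\boldsymbol\Sigma_k^R,
$$
up to $O_\rho(\sqrt\iota)$. Their differences from the parent field thus have covariance
$$
\mathbf D_k=t_{k+1}\boldsymbol\Sigma_{k+1}^R-t_k\boldsymbol\Sigma_k^R
$$
and are mutually uncorrelated, to the same accuracy.

Choose a coordinate $j$ and a leaf $\alpha$ uniformly. Let $\mathbf Z_k$ and $\mathbf G_k$ be row $j$ of the vector pair and field pair at its depth-$k$ ancestor. These are exact martingales for $\mathcal F_k=\sigma(j,\alpha_1,\dots,\alpha_k)$.

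The conditional characteristic function of $\mathbf G_{k+1}-\mathbf G_k$ is an average over the $L$ children. Expanding its square and using joint Gaussianity gives
$$
\mathbb E\left|\mathbb E\big[e^{\mathrm i\boldsymbol\lambda^{\mathsf T}(\mathbf G_{k+1}-\mathbf G_k)}\mid\mathcal F_k\big]
-e^{-\boldsymbol\lambda^{\mathsf T}\mathbf D_k\boldsymbol\lambda/2}\right|^2\longrightarrow0
$$
as $n\to\infty$ and then $\iota\to0$. In a joint weak limit, the field increments are therefore Gaussian and independent of the past.

At the leaves, $\mathbf o=\mathbf A^{\mathsf T}\mathbf r-\mathsf G(\mathbf r)$. Convergence in $\mathcal W_2$ makes the squares of all terminal variables uniformly integrable along a diagonal sequence. The same holds for their conditional expectations. Hence the martingale property and all second moments pass to the limit:
$$
\mathbb E\mathbf Z_k\mathbf Z_k^{\mathsf T}=\delta\boldsymbol\Sigma_k^Z.
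$$

For any two leaves and either field $\mathsf G^\beta$ at the second, the two assertions of Lemma 1 give
$$
n^{-1}\langle\mathbf z^\alpha-\delta\mathsf G(\mathbf w^\alpha),\mathsf G^\beta\rangle\to0.
$$
Averaging over leaves proves the first relation in (5) at every depth. The same construction on rows gives $\mathbf R_k,\mathbf H_k$ and the second relation. The terminal laws are the target laws.

Finally, parametrize depth by
$$
t_k+\operatorname{tr}\boldsymbol\Sigma_k^Z+\operatorname{tr}\boldsymbol\Sigma_k^R,
$$
shifted and scaled to $[0,1]$, and let $\rho\to0$. By (14), the mesh tends to zero. The three nondecreasing functions converge along a subsequence to Lipschitz functions, and the initial fields vanish in mean square.

Take joint weak limits at rational times and extend by mean-square continuity. Uniform integrability again preserves the martingale and moment identities. Independence of the Gaussian increments is also preserved. The result is a causal model, proving (a)$\Rightarrow$(b). ∎

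### D. Proof of Corollary 1

Achievability follows from Theorem 1(c). For the lower bound, take $\mathbf r=0$. If the bound fails, compactness supplies weak limits of the states, together with limits of their second-moment matrices, that are approached with nonvanishing probability and have objective below $F_*$.

The preceding construction still applies, except that second moments may be lost in the weak limit. Bounded second moments suffice to preserve the martingale property. There is no loss in products involving $X$, $N$, or a Gaussian field, since their squares are uniformly integrable.

By Fatou's lemma applied to increments, the deficit
$$
\delta\boldsymbol\Sigma^Z(s)-\mathbb E\mathbf Z_s\mathbf Z_s^{\mathsf T}
$$
is positive semidefinite, nondecreasing, and continuous. Let $\mathbf B_s$ be an independent centered Gaussian martingale with this covariance. Add $\epsilon^{-1/2}\mathbf 1_F\mathbf B_s$ to $\mathbf Z_s$, where $F$ is an independent event of probability $\epsilon$ revealed at time zero. Treat $\mathbf R_s$ likewise.

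This gives a causal model with the required second moments. Its laws converge to the weak limits as $\epsilon\to0$. Since $\varrho$ has at most linear growth, its objective eventually lies below $F_*$, a contradiction. ∎

## Appendix C. From Causal Models to Message Passing

### A. State Evolution

We use the following form of vector-valued state evolution with memory [4], [20], [21]. Let $\boldsymbol\xi_k,\boldsymbol\zeta_k$ be independent standard Gaussian vectors in $\mathbb R^2$.

Let $\boldsymbol\phi_k\in\mathbb R^2$ be Lipschitz functions of $X$, auxiliary Gaussians, and $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{k-1}$. Let $\boldsymbol\chi_k\in\mathbb R^2$ be such functions of $N$, auxiliary Gaussians, and $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_{k-1}$. Suppose
$$
\mathbb E\boldsymbol\phi_k\boldsymbol\phi_l^{\mathsf T}=\delta\mathbf 1_{k=l}\mathbf I,
\qquad
\mathbb E\boldsymbol\chi_k\boldsymbol\chi_l^{\mathsf T}=\mathbf 1_{k=l}\mathbf I. \tag{16}
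$$
Apply these functions by rows, and iterate
$$
\boldsymbol\xi_k=\mathbf A^{\mathsf T}\boldsymbol\chi_k-\sum_{l<k}\boldsymbol\phi_l\,\mathbb E[\boldsymbol\zeta_l\boldsymbol\chi_k^{\mathsf T}],
\qquad
\boldsymbol\zeta_k=\mathbf A\boldsymbol\phi_k-\frac1\delta\sum_{l<k}\boldsymbol\chi_l\,\mathbb E[\boldsymbol\xi_l\boldsymbol\phi_k^{\mathsf T}].
$$
Here the iterates are two-column matrices, and expectations refer to the limiting variables. For any fixed number of steps, the joint empirical laws of the rows converge in $\mathcal W_2$, in probability, to the laws just specified.

In particular, the outputs $R=\sum_k\mathbf c_k^{\mathsf T}\boldsymbol\chi_k$ and $Z=\sum_k\mathbf b_k^{\mathsf T}\boldsymbol\phi_k$ have
$$
\begin{aligned}
P_{\rm AMP}&=\sum_k\mathbf c_k^{\mathsf T}\boldsymbol\xi_k+\sum_k\mathbb E[R\boldsymbol\zeta_k]^{\mathsf T}\boldsymbol\phi_k,\\
Y_{\rm AMP}&=\sum_k\mathbf b_k^{\mathsf T}\boldsymbol\zeta_k+\delta^{-1}\sum_k\mathbb E[Z\boldsymbol\xi_k]^{\mathsf T}\boldsymbol\chi_k.
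\end{aligned} \tag{17}
$$
It suffices to construct square-integrable functions satisfying (16). They can be approximated by Lipschitz functions, after which Gram–Schmidt in time order restores (16).

### B. Simulation with One Step of Delay

Given a causal model, put
$$
\boldsymbol\Sigma^R(s)=\mathbb E\mathbf R_s\mathbf R_s^{\mathsf T},\qquad
\boldsymbol\Sigma^Z(s)=\delta^{-1}\mathbb E\mathbf Z_s\mathbf Z_s^{\mathsf T}.
$$
Reparametrizing by $s+\operatorname{tr}\boldsymbol\Sigma^R+\operatorname{tr}\boldsymbol\Sigma^Z$ makes both functions Lipschitz. Sample time at $k/K$.

Let $\mathbf S_0=\boldsymbol\Sigma^R(0)^{1/2}$, and let $\mathbf S_k$ be the square root of its $k$th increment. Write
$$
\mathbf R_{k/K}=\sum_{l\le k}\mathbf S_l\boldsymbol\chi_l.
$$
Complete any null directions with independent centered Gaussians. Martingale orthogonality gives (16). Define $\boldsymbol\phi_l$ from $\mathbf Z$ in the same way.

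Using auxiliary Brownian bridges, regard $\boldsymbol\xi_l$ as the endpoint of a Brownian motion $\boldsymbol\beta_l$. Let $\boldsymbol\beta_*$ be an additional independent Brownian motion. With $t_k=t(k/K)$, set $\widetilde{\mathbf G}_0=0$ and, for $k\ge1$,
$$
\widetilde{\mathbf G}_k
=\mathbf S_0\boldsymbol\beta_0(t_k)+\mathbf S_1\boldsymbol\beta_*(t_k)
+\sum_{l=2}^k\mathbf S_l\boldsymbol\beta_{l-1}(t_k).
$$
This process has independent increments and covariance $t_k\boldsymbol\Sigma^R(k/K)$. At step $k$, it uses only $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{k-1}$ and finitely many auxiliary variables.

Sample $\boldsymbol\phi_k$ from its conditional law in the model, given $X$, the previous $\boldsymbol\phi_l$, and the Gaussian path through time $k$. Use $\widetilde{\mathbf G}$ as that path. Independence of the increments shows inductively that the joint law is exactly that of the sampled model. Construct $\widetilde{\mathbf H}$ and $\boldsymbol\chi_k$ likewise.

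The Powers–Størmer inequality [22] bounds $\|\mathbf B^{1/2}-\mathbf C^{1/2}\|_{\rm F}^2$ by the trace norm of $\mathbf B-\mathbf C$ for positive semidefinite matrices. Hence
$$
\mathbb E\Big\|\widetilde{\mathbf G}_K-\sum_{k=0}^K\mathbf S_k\boldsymbol\xi_k\Big\|^2
\le\frac CK+C\int_0^{1-1/K}\big\|\dot{\boldsymbol\Sigma}^R(s+1/K)-\dot{\boldsymbol\Sigma}^R(s)\big\|_{\rm F}\,ds\longrightarrow0. \tag{18}
$$
The analogous estimate holds for $\widetilde{\mathbf H}_K$.

Given $X$, the path $\widetilde{\mathbf G}$, and the randomness used for conditional sampling, the mean of $\boldsymbol\xi_k$ is linear in that path. Condition (5) therefore gives
$$
\mathbb E[Z\boldsymbol\xi_k]=\delta\,\mathbb E[\widetilde G_K^W\boldsymbol\xi_k].
$$
Similarly, $\mathbb E[R\boldsymbol\zeta_k]=\mathbb E[\widetilde H_K^O\boldsymbol\zeta_k]$. Substitute these identities into (17). By (18) and Bessel's inequality,
$$
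P_{\rm AMP}-(\widetilde G_K^R+O)\to0,\qquad
Y_{\rm AMP}-(\widetilde H_K^Z+W)\to0
$$
in mean square. This proves (b)$\Rightarrow$(c).

Finally, with high probability, a fixed AMP iteration changes by at most $C\sqrt n\|\mathbf A-\mathbf A'\|_{\rm op}$. Increase its accuracy slowly enough with $n$ that this constant is at most $\log n$. Definition 1 then holds with $\epsilon_n=(\log n)^{-3}$, proving (c)$\Rightarrow$(a). ∎

## Appendix D. Stationary States and Gaussian Solutions

### A. Proof of Theorem 2

We first show that
$$
\frac1n\sum_j\Big|d_j-\frac{\eta_n}{1+\eta_n\gamma_j}\Big|\xrightarrow{\rm P}0 \tag{19}
$$
uniformly over $\boldsymbol\gamma\in[0,B]^n$ and $\tau$ in a compact subset of $(0,\infty)$.

For fixed parameters, Sherman–Morrison gives $d_j=b_j/(1+\gamma_jb_j)$, where $b_j$ uses the resolvent with column $j$ removed. Independence and the rank-one trace bound give $\mathbb E|b_j-\eta_n|^2=O(1/n)$.

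Now replace the absolute values in (19) by fixed signs. On $\{\|\mathbf A\|_{\rm op}\le C\}$, the resulting statistic is $O(n^{-1/2})$-Lipschitz in $\|\mathbf A\|_{\rm F}$. Gaussian concentration bounds fixed deviations on this set by $2e^{-cn^2}$. A union bound over signs and a maximum-norm parameter net, of total size $e^{O(n)}$, proves uniformity.

Truncating $\boldsymbol\gamma$ at $B$ changes $\mathbf Q$ by a positive semidefinite matrix of norm at most $1/\tau$. Its rank is at most $\#\{j:\gamma_j>B\}$. Thus (19) extends to all sequences with tight empirical laws.

The exact identity
$$
1=\tau\eta_n+m^{-1}\sum_j\gamma_jd_j
$$
passes to the limit because $0\le\gamma_jd_j\le1$. Together with (7) and (19), this proves (8). Theorem 1 gives causality, and noise stationarity gives $V=\eta$.

Conversely, (8) determines $\Gamma$ continuously from $\widehat X$ through
$$
\widehat X^2=\frac{\eta\Gamma^2}{1+\eta\Gamma}.
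$$
Apply this map to the output supplied by Theorem 1. Since $\tau R=N+Y$, its residual agrees with (2) up to $o_{\rm P}(\sqrt n)$. The last equation in (8) has a unique positive root for the given law of $\Gamma$, so $\eta_n\to\eta$. Equation (19) now gives the asserted approximate KKT conditions. ∎

### B. Proof of Theorem 3

Let $b_k$ be the squared norm of the degree-$k$ Hermite component, in $G$, of $X-f(X,G)$. Put $\mathcal K(c)=\sum_{k\ge0}b_kc^k$. Then
$$
\sigma^2=\sigma_0^2+\mathcal K(1)/\delta,\qquad
\Lambda=\mathcal K'(1^-)/(\delta\sigma^2).
$$

*Necessity.* Consider a causal model with the stated law of $(X,\widehat X)$ and value of $V$. Define
$$
M=N+H^Z=\tau R-W,\qquad G_s^M=\tau G_s^R-G_s^W.
$$
Both $M$ and $G^M$ have second moment $\sigma^2$, and $G^M$ is Gaussian and independent of $X$. By (4) and (5),
$$
\mathbb E[WM]=\mathbb E[G^WG^M]=-\mathbb E[\widehat XG^M]/\delta.
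$$
Cauchy–Schwarz and monotone rearrangement conditional on $X$ give
$$
\tau h\sigma^2\ge\tau\mathbb E[RM]
=\sigma^2-\frac{\mathbb E[\widehat XG^M]}\delta
\ge\sigma^2-\frac{\sigma\,\mathbb E[Gf(X,G)]}\delta
=\tau h\sigma^2.
$$
Both inequalities are equalities. Therefore $R=hM$ and $\widehat X=f(X,G^M/\sigma)$.

Let $c(s)=\operatorname{Var}(G_s^M)/\sigma^2$. It increases continuously from zero to one. Independence of the increments gives $\mathbb EZ_s^2=\mathcal K(c(s))$ and $R_s=h(N+H_s^Z)$. Since $G_s^R=hG_s^M$, equation (4) becomes
$$
c\sigma^2=t\big(\sigma_0^2+t\mathcal K(c)/\delta\big). \tag{20}
$$
Using $t\le1$, we obtain
$$
\mathcal K(1)-\mathcal K(c)\le\delta\sigma^2(1-c).
$$
Letting $c\uparrow1$ proves $\Lambda\le1$.

*Sufficiency.* Suppose $\Lambda\le1$, and use $c$ as time. Define $t(c)$ as the nonnegative root of (20). For fixed $t\le1$, the right side minus the left side is nonincreasing in $c$, because $\mathcal K'\le\delta\sigma^2$. It follows that $t$ is continuous and nondecreasing from zero to one.

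For a standard Brownian motion $B$, set
$$
Z_c=\mathbb E[X-f(X,B_1)\mid X,B_c],\qquad O_c=hZ_c,\qquad G_c^R=h\sigma B_c.
$$
Let $H_c^Z$ be a Gaussian martingale, independent of $N$, with variance $t(c)\mathcal K(c)/\delta$. Put
$$
R_c=h(N+H_c^Z),\qquad H_c^O=hH_c^Z,\qquad
(W_c,G_c^W)=-\frac{1-\tau h}{h}(R_c,G_c^R).
$$
Equation (20) gives (4). Also, $R-H^O=hN$, while (9) gives
$$
\mathbb E[(Z-\delta G^W)B_c]
=c\big(-\mathbb E[G\widehat X]+\delta\sigma(1-\tau h)\big)=0.
$$
Thus (5) holds. The model satisfies $\tau R=N+Y$ and has the required state. Theorem 1 completes the proof. ∎

## Appendix E. Learned Noise Variance

Suppose that a Gaussian solution satisfies (8), $V=\eta$, and $\Lambda\le1$. Define
$$
\kappa=\eta/h,\qquad S=(P+h\widehat X)/\sqrt\eta.
$$
Conditional on $X$, the variable $S$ is Gaussian with unit variance. Since $\Lambda<\infty$, its selected root $\widehat X$ is continuous in $S$.

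The pairs $(\widehat X,P)$ allowed by (8) form a simple curve. A continuous root defined for every $S$ must traverse the whole curve. On its active parts,
$$
|S|=\frac{1+g/\kappa}{\sqrt{1+g}},\qquad g=\eta\Gamma.
$$
If $\kappa>2$, this expression initially decreases, so no such root exists. Hence $\kappa\le2$, and the active set is $\{|S|>1\}$.

Let $D$ be the derivative of $h\widehat X/\sqrt\eta$ with respect to $S$. Then
$$
D=\frac{2+g}{2+g-\kappa}\mathbf 1_{|S|>1}.
$$
Put $a=\mathbb ED$ and $b=\mathbb E[g/(1+g)]$. Equations (8) and (9) give $\tau h=1-a/\delta$ and $\tau\eta=1-b/\delta$. Since $a\ge b$, we have $\kappa\ge1$. Using $\delta\le1$ and $\Lambda\le1$ yields
$$
\kappa(1-a)\ge1-b,\qquad \mathbb ED^2\le1. \tag{21}
$$
Equivalently,
$$
\begin{aligned}
\mathbb E\big[\kappa(D-1)+(1+g)^{-1};\,|S|>1\big]&\le(\kappa-1)\Pr(|S|\le1),\\
\mathbb E\big[D^2-1;\,|S|>1\big]&\le\Pr(|S|\le1).
\end{aligned}
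$$
Both integrands are nonnegative. The density of $|S|$ relative to $|G|$ is a mixture of functions $e^{-\mu^2/2}\cosh(\mu s)$, and is therefore nondecreasing. Consequently, (21) also holds with $S=G$ and the same $\kappa$.

We now rule out this centered case. Write $\pi_1=\Pr(|G|>1)$, and let $\varphi$ be the standard normal density. On the active set, $u=(1+g)^{-1/2}$ solves
$$
\kappa|G|=u^{-1}+(\kappa-1)u
$$
and decreases with $\kappa$. Thus both
$$
a(\kappa)=\mathbb E[G^2-|G|u;\,|G|>1],\qquad
b(\kappa)=\mathbb E[1-u^2;\,|G|>1]
$$
increase with $\kappa$. The formula for $a$ uses Gaussian integration by parts.

For $\kappa>1$, set $\xi=(2-\kappa)/\kappa$. Then
$$
u=\frac{|G|-\sqrt{G^2-1+\xi^2}}{1-\xi}.
$$
Direct integration gives
$$
a(\kappa)=\frac{e^{-(1-\xi^2)/2}\Pr(|G|>\xi)-\xi\pi_1}{1-\xi},
\qquad a(1)=2\varphi(1),
$$
and
$$
b(\kappa)\le b(2)=2e^{-1/2}-4\varphi(1)<0.246.
$$
The first inequality in (21) therefore implies $\kappa>0.754/(1-a(\kappa))$. Apply it successively:

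| Known lower bound $\kappa_0$ | $a(\kappa_0)$ | Consequence |
|---|---|---|
| $1$ | $0.4839\ldots>0.48$ | $\kappa>10/7$ |
| $10/7$ | $0.5431\ldots>0.54$ | $\kappa>8/5$ |
| $8/5$ | $0.5638\ldots>0.56$ | $\kappa>5/3$ |
| $5/3$ | $0.5715\ldots>0.57$ | $a(\kappa)>0.57$ |

Since $\pi_1<0.318$, Cauchy–Schwarz gives
$$
\mathbb ED^2\ge a(\kappa)^2/\pi_1>0.57^2/0.318>1.
$$
This contradicts (21) and proves Theorem 4. ∎
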